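\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Inv}{\mathrm{Inv}}

\title{Exact Randomization Tests at Level $1/B!$ from $B$ Replicates,\\ and Their Price in Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among $B$ exchangeable random variables, a given one is the strict maximum with probability at most $1/B$, and all of them fall in a given strict order with probability at most $1/B!$. Monte Carlo tests use the first fact, so they evaluate the test statistic at least $1/\alpha$ times at level $\alpha$. We show how to use the second. We construct replicates that retain different fractions of the signal and yet are exactly exchangeable under the null, for every statistic. Four evaluations then give an exact and consistent two-sample test at level $0.05$, and eleven do so at level $5\times10^{-8}$. We also determine what a small budget costs. Consider rank-based tests whose replicates are drawn in advance, and statistics that are asymptotically convex functions of a Gaussian element of any dimension. The price is the worst-case factor by which the sample must grow to match the randomization test with unlimited computation. It becomes finite when $B!$ reaches about $1/\alpha$. With $L=\log(1/\alpha)$, it is of order $(B/L)(e^{2L/B}-1)$ for all $B\ge 2L/\log L$. Throughout the range $L\ll B\le\alpha^{-o(1)}$, it converges to $\sqrt5$.
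\end{abstract}

\section{Introduction and Motivation}\label{sec:intro}

If $W_1,\ldots,W_B$ are exchangeable real random variables, then
\begin{equation}\label{eq:max}
\P\Big(W_B>\max_{b<B}W_b\Big)\le\frac1B .
\end{equation}
Let $W_B$ be a test statistic, and let the other $W_b$ be its values on randomly transformed copies of the data. Inequality~\eqref{eq:max} and its versions for other order statistics then give the Monte Carlo randomization test \citep{dwass,hemerik}. Building on \citet{hall}, \citet{paul} prove approximate versions of these inequalities. They deduce that the bootstrap, subsampling and randomization tests are valid with a fixed number of resamples. Their procedures need at least $1/\alpha-1$ resamples in addition to the observed statistic. They close by asking how validity, efficiency and computation trade off when the budget is fixed.

The question matters most for small $\alpha$. A Bonferroni correction for a million hypotheses leads to $\alpha=5\times10^{-8}$, and hence to twenty million evaluations of the statistic per rejection. Each evaluation may involve fitting a model.

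Exchangeability also gives the much stronger bound
\begin{equation}\label{eq:order}
\P(W_1<W_2<\cdots<W_B)\le\frac1{B!}.
\end{equation}
This is of no use for the usual replicates. Each has lost all of the signal, so $W_1,\ldots,W_{B-1}$ are in random order under the alternative too. We would like $W_b$ to retain a fraction $\rho_b$ of the signal, with $\rho_1<\cdots<\rho_B$. Shuffling the data by different amounts achieves this, but in general it destroys exchangeability under the null. Our starting point is that a suitable dependence between the replicates reconciles the two requirements. The main work is then to find how much power $B$ replicates can deliver.

There are several other approaches to the cost of resampling. Sequential tests \citep{bc91,fischer} stop early, but still need about $1/\alpha$ draws to reject. Binning \citep{cheapperm} lowers the cost of each draw for quadratic statistics. Importance sampling gives valid small $p$-values \citep{harrison}, with power that depends on a proposal suited to the statistic. \citet{segal} extrapolate from partially permuted data, and \citet{golikov} use multilevel splitting; both aim to estimate the $p$-value. The cheap bootstrap \citep{lam} works with one resample, but its validity is asymptotic and relies on normality. One can also split the data into about $\log(1/\alpha)$ batches, as in the HulC \citep{hulc}, and then each evaluation sees a vanishing fraction of the sample. We are not aware of a published determination of the tradeoff for exact tests that treat the statistic as a black box.

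\subsection{Contributions}

\begin{enumerate}[leftmargin=*,itemsep=0.35em]
\item We construct replicates that retain prescribed, unequal fractions of the signal and are exactly exchangeable under the null. This gives exact tests at level $1/B!$ for arbitrary statistics and sample sizes. Against fixed two-sample alternatives, they are consistent for every consistently estimated convex divergence.
\item We determine, up to constant factors, the extra sample size needed to match the ideal randomization test, uniformly over convex statistics and over the dimension. Only a window of budgets spanning a factor of about two is left out. In particular, order $\log(1/\alpha)$ replicates are necessary and sufficient for a bounded price.
\item We identify the limiting price as $\sqrt5$. Any larger factor is attained with $O(\log(1/\alpha))$ replicates. Any smaller factor requires a positive power of $1/\alpha$.
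\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:master} states the main theorems. Section~\ref{sec:app} applies them to permutation tests, to tests of means and kernel tests, and to settings without group invariance. Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

\section{Master theorems}\label{sec:master}

Let the group $\{\pm1\}^n$ act measurably on the data $X$, and consider
\[
H_0:\quad \eta X\overset{d}{=}X\quad\text{for every }\eta\in\{\pm1\}^n .
\]
For example, $\eta_i=-1$ may change the sign of observation $i$, or swap the members of the $i$th pair. A \emph{Monte Carlo test with $B$ replicates} draws $\eta_1,\ldots,\eta_B\in\{\pm1\}^n$ from a seed independent of $X$. It computes $W_b=T_n(\eta_bX)$, and decides from the seed and the ranks of the $W_b$. Here $B$ counts every evaluation of the statistic $T_n$, including the one on the original data if that is used. The test is \emph{exact at level $\alpha$} if it rejects with probability at most $\alpha$ for every measurable $T_n$, whenever $H_0$ holds.

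In our constructions the columns $(\eta_{1i},\ldots,\eta_{Bi})$, $i\le n$, are IID copies of a random vector $(e_1,\ldots,e_B)$ of signs. We call this vector the \emph{design}, and $\E e_b$ the \emph{dose} of replicate $b$. The classical test has doses $(0,\ldots,0,1)$.

Fix $\rho_0\in[0,1/2]$ and real numbers $\rho_1,\ldots,\rho_B$ with
\begin{equation}\label{eq:ball}
\sum_{b=1}^B(\rho_b-\rho_0)^2\le\frac1{16}.
\end{equation}
Toss a fair coin. On heads, let $\xi_1=\cdots=\xi_B$ be a common sign with mean $2\rho_0$, and set $s=1$. On tails, let $\xi_1,\ldots,\xi_B$ be independent fair signs, and draw a sign $s$ with conditional mean
\begin{equation}\label{eq:riesz}
\frac12\operatorname{Im}\prod_{b=1}^B\big\{1+4\mathrm i(\rho_b-\rho_0)\xi_b\big\},\qquad \mathrm i^2=-1 .
\end{equation}
The design is $e_b=s\xi_b$. Let $\Inv=\#\{(b,b'):b<b',\ W_b\ge W_{b'}\}$.

\begin{theorem}\label{thm:exch}
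This design is well defined and has doses $\rho_1,\ldots,\rho_B$. Under $H_0$, the vector $(W_1,\ldots,W_B)$ is exchangeable for every $n$ and every $T_n$. Consequently,
\begin{equation}\label{eq:inv}
\P_{H_0}(\Inv\le k)\le\frac1{B!}\binom{k+B-1}{B-1},\qquad k=0,1,\ldots .
\end{equation}
\end{theorem}

The case $k=0$ is~\eqref{eq:order}. In general, rejecting for small $\Inv$ is Kendall's test of association between dose and response. The proof is in Appendix~\ref{app:exch}. Restoring exchangeability through an auxiliary transformation, here $s$, is an idea of \citet{bc89}; see also \citet{ramdas}. The product~\eqref{eq:riesz} is the Riesz product of \citet{salem}. A related Gaussian construction with balanced random signs appears, for the purpose of sampling, in \citet{tilting}.

We next set up the comparison with the ideal test. Let $G$ be a centered Gaussian element with full support in a separable Banach space $\mathcal E$. Let $T:\mathcal E\to\R$ be continuous and convex, and let $\nu\in\mathcal E$. Write $e\mapsto\G(e)$ for the linear Gaussian process that sends orthonormal real random variables to independent copies of $G$. A sequence of statistics and data laws is \emph{regular with limit $(T,G,\nu)$} if, for every design,
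\begin{equation}\label{eq:regular}
(W_b)_{b\le B}\ \overset{d}{\longrightarrow}\ \big(T(\E[e_b]\,\nu+\G(e_b))\big)_{b\le B}\qquad\text{as }n\to\infty .
\end{equation}
The basic example is $T_n(X)=T(n^{-1/2}\sum_iX_i)$, where the $X_i$ have mean $\nu/\sqrt n$; see Proposition~\ref{prop:regular}. This includes all norms, maxima and largest eigenvalues of sample means. Since our tests use only ranks, strictly increasing transformations of such statistics are covered too.

Throughout, $\bar\Phi=1-\Phi$ is the standard normal tail, and
\[
L=\log(1/\alpha),\qquad t=\Phi^{-1}(1-\alpha).
\]
Recall that $t^2\le2L$ for $\alpha\le1/2$, and that $t^2\sim2L$ as $\alpha\to0$. The limiting form of the ideal randomization test compares $T(\nu+G)$ with a quantile of $T(G)$ \citep{hoeffding}. We therefore call $\nu$ \emph{detectable} if some $c_\alpha\in\R$ satisfies
\[
\P(T(G)>c_\alpha)\le\alpha\qquad\text{and}\qquad\P(T(\nu+G)>c_\alpha)\ge1/2 .
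\]
In the basic example, keeping only $n/\kappa$ observations replaces $\nu$ by $\nu/\sqrt\kappa$.

Fix $\beta\in(0,1/2)$. A sequence of tests, indexed by $n$, \emph{achieves $\kappa$} if its power has limit inferior at least $1-\beta$ for every regular sequence in which $\nu/\sqrt\kappa$ is detectable. The \emph{price} of the budget $B$ is
\[
\kappa^*(B,\alpha)=\inf\left\{\kappa\ge1:\ \begin{array}{l}\text{some sequence of exact level-$\alpha$ Monte Carlo tests}\\ \text{with at most $B$ replicates achieves $\kappa$}\end{array}\right\}.
\]
The tests do not know $T$, $G$, $\nu$ or the dimension.

\begin{theorem}\label{thm:price}
There are $c,C,\alpha_0>0$, depending only on $\beta$, such that the following hold for $\alpha\le\alpha_0$.
\begin{enumerate}[label=(\roman*)]
\item $\kappa^*(B,\alpha)$ is finite if $B!\ge1/\alpha$, and infinite if $B!<(1-\beta)/\alpha$.
\item For every $B\ge2L/\log L$,
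\[
c\,\frac BL\big(e^{2L/B}-1\big)\le\kappa^*(B,\alpha)\le C\,\frac BL\big(e^{2L/B}-1\big).
\]
\item If $\alpha\to0$, $B/L\to\infty$ and $\log B=o(L)$, then $\kappa^*(B,\alpha)\to\sqrt5$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:price}. The threshold in (i) is $B\sim L/\log L$. The upper bounds in (i) and (ii) are attained by the test of Theorem~\ref{thm:exch} with geometrically spaced doses. The link to the ideal test is Ehrhard's inequality. It implies that a convex statistic which detects a signal at level $\alpha$ must respond visibly to a relative change of order $1/t$ in that signal.

The constant in (iii) requires a finer design. Fix $\kappa>\sqrt5$ and $g\in(\sqrt5,\min\{\kappa,5/2\})$. For a large integer $m$, set
\begin{equation}\label{eq:param}
\begin{gathered}
a=(\kappa/g)^{1/8},\qquad\rho=\frac a{\sqrt\kappa}=\frac1{a^3\sqrt g},\qquad\sigma=\tfrac12(1-1/a)^{3/2},\\
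v_j=1+\frac{j(g-1)}m,\qquad\tau_j=\frac{v_j}{a^2g}\quad(0\le j\le m),\qquad\delta=\tau_1-\tau_0,\qquad\theta=\sigma\sqrt\delta .
\end{gathered}
\end{equation}
Given positive integers $q,N$ and a number $\lambda>0$, one \emph{run} is defined as follows.
\begin{enumerate}[leftmargin=*]
\item Using independent fair signs, generate a martingale by $M_0=\pm\sqrt{\tau_0}$ and
\[
M_{j+1}=M_j+\sqrt\delta\,\zeta_j,\qquad\zeta_j=\pm\frac{\one\{M_j^2\le a\tau_j\}}{\sqrt{\P(M_j^2\le a\tau_j)}},\qquad0\le j<m .
\]
\item Given this path, draw independent signs with conditional means
\[
s:\ M_m,\qquad\chi^0_h:\ \frac{(\rho-\theta)M_0}{\tau_0}\quad(h\le q),\qquad\chi^\pm_{jl}:\ \frac{\rho M_j}{\tau_j}\pm\sigma\zeta_j\quad(1\le j<m,\ l\le N).
\]
The design consists of the signs $s\chi^0_h$ and $s\chi^\pm_{jl}$. Call the resulting replicates $W^0_h$ (the \emph{pilots}) and $W^\pm_{jl}$.
\item With $\hat f(w)=q^{-1/2}\#\{h:W_h^0<w\}$ and $\psi(x)=x-x^2/2$, compute
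\[
\hat D_j=\frac1N\sum_{l=1}^N\big\{\hat f(W^+_{jl})-\hat f(W^-_{jl})\big\},\qquad\ell=\sum_{j=1}^{m-1}\psi(\lambda v_j\hat D_j).
\]
\end{enumerate}
Perform $R$ runs on the same data with independent seeds. Reject if the average of the $R$ values of $e^\ell$ is at least $1/\alpha$.

\begin{theorem}\label{thm:upper}
For all sufficiently large $m$, this test is well defined and exact at level $\alpha$. There are $q,N,R,\lambda$, depending only on $\kappa,g,\beta$, such that for all sufficiently small $\alpha$ the test with
\[
m=\big\lfloor(g-1)t^2/(4\sigma\lambda)^2\big\rfloor
\]
achieves $\kappa$. It uses $O(\log(1/\alpha))$ replicates.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The martingale reveals the sign $s$ gradually, in the manner of stochastic localization on the cube \citep{eldan}. The statistic is used to bet on each increment. The wealth process is the supermartingale of \citet{delapena} for conditionally symmetric variables, and betting on symmetry follows \citet{shekhar}. The sharp constant comes from the stakes $\lambda v_j$, which control all orders of the Hermite expansion of the scores at once.

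Our converse bounds hold for a much larger class of tests. Let $X_1,\ldots,X_n$ be IID $\cN(\nu/\sqrt n,I_d)$. A \emph{general procedure} chooses arbitrary points $Y_1,\ldots,Y_B\in\R^d$ from the data and a seed. It then decides from the data, the seed and the values $T(Y_b)$. It is required to have level $\alpha$ only at $\nu=0$, and only for convex $T$.

\begin{theorem}\label{thm:lower}
Consider either of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\kappa\in[1,\sqrt5)$ is fixed and $B\le\alpha^{-\gamma}$, for a suitable $\gamma=\gamma(\kappa)>0$.
\item $2L/\log L\le B\le L$ and $1\le\kappa\le c_0(B/L)e^{2L/B}$, where $c_0=e^{-4/\beta}/64$.
\end{enumerate}
For all sufficiently small $\alpha$, there are a dimension $d$ and a distribution on pairs $(T,\nu)$, with $T$ convex and $\nu/\sqrt\kappa$ detectable, under which every general procedure has average power at most $\beta$, for every $n$.
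\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hard statistic in (a) explains the constant. It is flat until the signal is nearly detectable, and beyond that point it responds quadratically. Convexity permits a quadratic response of about $t/2$ standard deviations at the detection boundary, and hence $\kappa t/2$ at the full sample size. A statistic with no signal can imitate the first $t/2$ by taking a maximum over many quadratic forms. The remaining evidence, on the logarithmic scale, is $\{(\kappa t/2)^2-(t/2)^2\}/2\approx(\kappa^2-1)L/4$. This reaches $L$ at $\kappa=\sqrt5$.

\begin{remark}[Convexity cannot be dropped]\label{rem:convex}
If the statistic under the alternative may be non-convex, case (a) holds for every fixed $\kappa\ge1$. No bounded price is then possible with $\alpha^{-o(1)}$ replicates drawn in advance. See Appendix~\ref{app:remark}.
\end{remark}

\section{Applications}\label{sec:app}

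\subsection{Permutation testing with a fixed budget}

Let $U_1,\ldots,U_n\sim P$ and $V_1,\ldots,V_n\sim Q$ be independent samples, and let $\eta_i=-1$ swap $U_i$ and $V_i$. Then $P=Q$ implies $H_0$. At dose $\rho$, the two samples have marginal laws $P_\rho$ and $P_{-\rho}$, where $P_\rho=\frac{1+\rho}2P+\frac{1-\rho}2Q$. Let $\mathcal D\ge0$ be a jointly convex divergence that vanishes exactly when its arguments agree.

\begin{corollary}\label{cor:perm}
Suppose $B!\ge1/\alpha$. Use the design of Theorem~\ref{thm:exch} with $\rho_b=b/(4B^{3/2})$ for $0\le b\le B$, and reject if $W_1<\cdots<W_B$. This test is exact at level $\alpha$ for every statistic. If $P\ne Q$ and each $W_b$ converges in probability to $\mathcal D(P_{\rho_b},P_{-\rho_b})<\infty$, its power tends to one.
\end{corollary}

The convergence holds for the empirical Kolmogorov--Smirnov distance, and for the maximum mean discrepancy of a bounded characteristic kernel. Validity does not depend on it. The numbers of evaluations compare as follows.
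\[
\begin{array}{l|cccc}
\alpha&0.05&0.01&10^{-4}&5\times10^{-8}\\\hline
\text{classical Monte Carlo test}&20&100&10^4&2\times10^7\\
\text{Corollary~\ref{cor:perm}}&4&5&8&11
\end{array}
\]

\subsection{Tests of means and kernel tests}

Theorem~\ref{thm:price} applies whenever a central limit theorem is available.

\begin{prop}\label{prop:regular}
For each $n$, let $X_{n1},\ldots,X_{nn}$ be IID in a separable Hilbert space. Suppose that $\sqrt n\,\E X_{n1}\to\nu$ and that, under some coupling, $\E\|X_{n1}-Z\|^2\to0$ for a square-integrable $Z$. Let $G$ be centered Gaussian with the covariance of $Z$, and suppose that $\nu$ lies in its support $\mathcal E$. For continuous convex $T$, the statistics $T_n(\eta X)=T(n^{-1/2}\sum_i\eta_iX_{ni})$ are regular with limit $(T|_{\mathcal E},G,\nu)$.
\end{prop}

For the kernel two-sample test, take $X_{ni}=\phi(U_i)-\phi(V_i)$ for a bounded feature map $\phi$, and let $T$ be the norm. The proposition covers the local alternatives $Q_n=(1-h/\sqrt n)P+(h/\sqrt n)Q$ with $Q\ll P$. Indeed, if $f$ is orthogonal to $\mathcal E$, then $\langle f,\phi\rangle$ is constant $P$-almost surely, so $f$ is orthogonal to $\nu$.

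\subsection{Randomization tests without group invariance}

As in \citet{paul}, exact invariance may be replaced by an asymptotic condition.

\begin{corollary}\label{cor:noninv}
Suppose the sequence is regular with $\nu=0$, with $\mathcal E\ne\{0\}$, and with $T$ a norm. For the design of Theorem~\ref{thm:exch}, $\lim_n\P(\Inv\le k)$ is at most the right side of~\eqref{eq:inv}, whether or not $H_0$ holds.
\end{corollary}

Thus the same test is asymptotically valid for a zero mean when the data are skewed.

\section{Discussion}\label{sec:disc}

The requirement $B\ge1/\alpha$ comes from the classical choice of replicates. With other choices, exact and consistent rank tests exist once $B!\ge1/\alpha$. A bounded loss of efficiency is possible with order $\log(1/\alpha)$ replicates. The worst-case loss then settles at $\sqrt5$ until the budget becomes polynomial in $1/\alpha$.

The results have limits. The level guarantees hold in finite samples, but the price is asymptotic in $n$, and its sharp constant also requires $\alpha\to0$. The constants in Theorem~\ref{thm:upper} are very large, so that test establishes attainability and is not proposed for routine use. All our tests are randomized, and their levels are averaged over the seed. We have not determined the order of the price between the threshold $B!\approx1/\alpha$ and $B=2L/\log L$, nor its limit for $B=\alpha^{-\gamma}$ with fixed $\gamma$. Finally, the converse bounds assume that the replicates are chosen before the statistic is evaluated, as in parallel resampling. Procedures that choose each replicate from earlier values are not covered.

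\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}\Large\bf Appendix\end{center}

\section{Proof of Theorem~\ref{thm:exch}}\label{app:exch}

By~\eqref{eq:ball}, the absolute value of~\eqref{eq:riesz} is at most
\[
\tfrac12\prod_b\{1+16(\rho_b-\rho_0)^2\}^{1/2}\le\tfrac12\sqrt e<1 .
\]
So $s$ exists. Expanding the product gives $\E[s\xi_b\mid\text{tails}]=2(\rho_b-\rho_0)$. Since $\E[s\xi_b\mid\text{heads}]=2\rho_0$, the dose is $\rho_b$.

Now write $s,\xi_b\in\{\pm1\}^n$ for the vectors formed from the $n$ copies of the design, and put $X'=sX$. Under $H_0$, the conditional law of $X'$ given the seed is the law of $X$. Hence $X'$ is independent of the seed. The vectors $\xi_1,\ldots,\xi_B$ are exchangeable, and so are the $W_b=T_n(\xi_bX')$.

Breaking ties at random gives a uniform permutation with at most $\Inv$ inversions. A permutation is determined by its inversion table, which consists of $B-1$ nonnegative integers whose sum is the number of inversions. There are at most $\binom{k+B-1}{B-1}$ tables with sum at most $k$. This proves~\eqref{eq:inv}. \qed

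\section{Gaussian lemmas}\label{app:lemmas}

We use four standard facts about a centered Gaussian element $G$ of a separable Banach space; see \citet{bogachev} for the first three. Here $G'$ is an independent copy of $G$.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item Let $K_0,K_1$ be closed convex sets of positive probability, and let $0<p<1$. If a Borel set $K$ contains $(1-p)K_0+pK_1$, then \citep{ehrhard}
\[
\Phi^{-1}(\P(G\in K))\ge(1-p)\Phi^{-1}(\P(G\in K_0))+p\,\Phi^{-1}(\P(G\in K_1)).
\]
\item The same holds with $\log$ in place of $\Phi^{-1}$ \citep{borell74}. In particular, $(x,c)\mapsto\P(T(x+G)\le c)$ is log-concave for continuous convex $T$.
\item For bounded Borel $F$, there are $w_k\ge0$ with sum $\Var F(G)$ such that
\[
\Var\big(\E[F(\sqrt r\,G+\sqrt{1-r}\,G')\mid G]\big)=\sum_{k\ge1}w_kr^k,\qquad0\le r\le1 .
\]
This is the Hermite, or Wiener chaos, expansion.
\item For $0\le\varrho<1$ and Borel sets $S,S'$, reverse hypercontractivity \citep{borell82,mossel} gives
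\[
\P\big(G\in S,\ \varrho G+\sqrt{1-\varrho^2}\,G'\in S'\big)\ge\{\P(G\in S)\P(G\in S')\}^{1/(1-\varrho)} .
\]
\end{enumerate}

\begin{lemma}\label{lem:ehrhard}
Let $T$ be continuous and convex, and let $G$ have full support.
\begin{enumerate}[label=(\alph*)]
\item If $\P(T(G)>c)\le\alpha$ and $\P(T(\nu+G)>c)\ge\Phi(z)$, then for $y\ge1$,
\[
\P(T(y\nu+G)>c)\ge\Phi\big(z+(y-1)(z+t)\big).
\]
In particular, for $\alpha\le1/2$, if $\nu$ is detectable then so is $y\nu$.
\item The distribution function $F$ of $T(\nu+G)$ is continuous on $(\inf T,\infty)$. If $\P(T(G)>c)\le\alpha$, then $c\ge\inf T$, and $F$ takes every value in $(F(c),1)$ at a point above $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $K=\{T\le c\}$. We may assume that $y>1$ and $\P(G\in K-y\nu)>0$. Since $K-\nu=(1-1/y)K+(1/y)(K-y\nu)$, (G1) gives
\[
-z\ge(1-1/y)\,t+(1/y)\,\Phi^{-1}(\P(G\in K-y\nu)).
\]
Rearranging proves the claim.

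(b) By full support, $F>0$ on $(\inf T,\infty)$. By (G2) it is log-concave there, and hence continuous. The set $\{T\le c\}$ is nonempty, so $c\ge\inf T$. The last assertion follows from right continuity at $c$ and the intermediate value theorem.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $V=(\G(\phi_k))_{k\le K}$ for orthonormal $\phi_1,\ldots,\phi_K$, and let $Z=\G(\phi)$ with $\E\phi^2=1$. Suppose that $u_k=\E[\phi_k\phi]$ satisfy $\|u\|_2\le\varrho<1$. If $\P(V\in S)>0$ and $0<p<1$, then
\[
\P\big\{\P(V\in S\mid Z)\le p\big\}\le p^{1-\varrho}/\P(V\in S).
\]
\end{lemma}

\begin{proof}
The case $u=0$ is immediate, and the bound increases with $\varrho$. So assume $\|u\|_2=\varrho>0$. Let $U=\varrho V+\sqrt{1-\varrho^2}\,V'$, with $V'$ an independent copy of $V$. Then $(V,\sum_ku_kU_k/\varrho)$ has the law of $(V,Z)$, so we may regard $Z$ as a function of $U$. Let $\mathcal B$ be the event in the statement. Applying (G4) to $V$ gives
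\[
p\ge\P(\mathcal B,\ V\in S)\ge\{\P(\mathcal B)\P(V\in S)\}^{1/(1-\varrho)} .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

We use Theorems~\ref{thm:upper} and~\ref{thm:lower}, which are proved independently below.

\paragraph{Expected number of inversions.} Use the design of Theorem~\ref{thm:exch} with $\rho_b=\rho_0e^{bh}$, where $h>0$, and suppose that $\rho_0\nu$ is detectable. For $b<b'$, set
\[
y=e^{(b'-b)h},\qquad z=t\,\frac{y-1}{y+1}=t\tanh\frac{(b'-b)h}2 .
\]
The signal $\rho_b\nu$ is detectable. By Lemma~\ref{lem:ehrhard}(b), there is a $c$ with $\P(T(G)>c)\le\alpha$ and $\P(T(\rho_b\nu+G)>c)=\Phi(-z)$. Since $-z+(y-1)(t-z)=z$, part (a) gives $\P(T(\rho_{b'}\nu+G)\le c)\le\bar\Phi(z)$. By~\eqref{eq:regular} and the portmanteau theorem,
\[
\limsup_n\P(W_b\ge W_{b'})\le2\bar\Phi(z).
\]
Now $\tanh(x/2)\ge\min\{x,1\}/3$ and $\int_0^\infty\bar\Phi\le1/2$. Summing over pairs gives
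\begin{equation}\label{eq:Einv}
\limsup_n\E\,\Inv\le\frac{3B}{th}\one\{h<1\}+B^2\bar\Phi(t/3).
\end{equation}
The last term tends to zero as $\alpha\to0$, uniformly over $B\le L$.

\paragraph{Part (i).} Let $B$ be the least integer with $B!\ge1/\alpha$. Then $B\le L$ for small $\alpha$. Take $h=1$ and $\rho_0=e^{-B}/(4\sqrt B)$, so that~\eqref{eq:ball} holds. The test that rejects when $\Inv=0$ is exact. By~\eqref{eq:Einv} it achieves $\rho_0^{-2}$.

For the converse, take any exact Monte Carlo test. Let the data be IID $\cN(0,1)$, with $\eta$ acting by sign changes. Let $T_n(x)=U_{\operatorname{sign}(x)}$, where the table $(U_\eta)$ has IID uniform entries. The test has level $\alpha$ for each table, and hence on average over tables. Given the seed, each strict ordering of the replicates with distinct sign vectors has probability at least $1/B!$.

Now let the data be IID $\cN(\nu/\sqrt n,1)$, and let $T_n(x)=n^{-1/2}\sum_ix_i$. Distinct sign vectors give distinct values almost surely. Given the seed, each ordering has probability at most one. The power is therefore at most $B!\,\alpha$, for every $\nu$ and $n$. If $B!\,\alpha<1-\beta$, no $\kappa$ is achieved.

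\paragraph{Part (ii).} First let $2L/\log L\le B\le L$, and put $K=e^{L/B}$. Then $K\le\sqrt L\le t$ for small $\alpha$. With $C_1=50/\beta$, set
\[
h=\frac{C_1K}{Bt},\qquad\frac1{\rho_0}=2+4C_1e^{C_1}\frac{K\sqrt B}t,\qquad k=\Big\lfloor\frac{B^2}{2e^2K}\Big\rfloor .
\]
Since $Bh\le C_1$, we have $\rho_b-\rho_0\le\rho_0e^{C_1}C_1K/t$. Hence~\eqref{eq:ball} holds. Reject when $\Inv\le k$. For small $\alpha$ we have $k\ge B$, so by~\eqref{eq:inv} the level is at most
\[
\frac1{B!}\binom{k+B}B\le\Big(\frac eB\Big)^B\Big(\frac{2ek}B\Big)^B\le K^{-B}=\alpha .
\]
By~\eqref{eq:Einv} and Markov's inequality, $\limsup_n\P(\Inv\ge k+1)\le6e^2/C_1+o(1)\le\beta$. The test therefore achieves $\rho_0^{-2}$. This is at most a constant times $K^2B/L$, because $K^2B/L\ge1$. The matching lower bound is Theorem~\ref{thm:lower}(b). Indeed, by Fatou's lemma, average power at most $\beta<1-\beta$ for every $n$ prevents a sequence of tests from achieving $\kappa$.

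For $B>L$, the expression $(B/L)(e^{2L/B}-1)$ lies between $2$ and $e^2$. Also $1\le\kappa^*(B,\alpha)\le\kappa^*(\lfloor L\rfloor,\alpha)$, and the last quantity is bounded.

\paragraph{Part (iii).} Theorem~\ref{thm:upper} gives $\limsup\kappa^*\le\sqrt5$. By Lemma~\ref{lem:ehrhard}(a), a sequence of tests that achieves $\kappa$ also achieves every larger value. Theorem~\ref{thm:lower}(a) and Fatou's lemma therefore give $\liminf\kappa^*\ge\sqrt5$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Step 1: the design exists.} By induction and Markov's inequality,
\[
\E M_j^2=\tau_j,\qquad\P(M_j^2\le a\tau_j)\ge1-1/a,\qquad\E\zeta_j^2=1 .
\]
Thus $|\zeta_j|\le(1-1/a)^{-1/2}$. The martingale moves only when $M_j^2\le a\tau_j$. So for large $m$,
\[
|M_j|\le\sqrt{a\tau_j}+\sqrt{\delta/(1-1/a)}\le a\sqrt{\tau_j}\le1 .
\]
It follows that $\rho|M_j|/\tau_j\le a\rho/\sqrt{\tau_0}=1/a$, while $\sigma|\zeta_j|\le1-1/a$. Also $\theta<\rho$ for large $m$. All the prescribed means therefore lie in $[-1,1]$.

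\paragraph{Step 2: the level.} Consider one run under $H_0$, with $s$ and $\chi$ now denoting $n$-vectors. As before, $X'=sX$ is independent of the seed, and each replicate equals $T_n(\chi X')$. Let $\mathcal F_j$ be generated by $X'$, the $n$ paths up to $M_j$, the vectors $\chi_h^0$, and the vectors $\chi^\pm_{j'l}$ with $j'<j$.

Given $\mathcal F_j$, the $n$-vector $\zeta_j$ is symmetric. Changing its sign interchanges the conditional laws of $(\chi^+_{jl})_l$ and $(\chi^-_{jl})_l$. Hence $\hat D_j$ is symmetric given $\mathcal F_j$. It is also $\mathcal F_{j+1}$-measurable. Since $e^{-x^2/2}\cosh x\le1$, we obtain $\E e^\ell\le1$. Markov's inequality, applied to the average over runs, proves exactness.

\paragraph{Step 3: constants and the limit experiment.} Choose $\epsilon\in(0,1/10)$ with
\[
(1-9\epsilon)(g^2-1)/4\ge1+2\epsilon .
\]
Put $A=\sqrt q$ and $x_h=(h-q/2)/A$ for $h\le q$. By Riemann approximation, we can fix $q$ so that, for a standard normal $\xi$,
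\begin{equation}\label{eq:q}
A^{-1}\sum_h\Phi'(x_h)>1-\epsilon,\qquad\Var\Big(A^{-1}\sum_h\one\{\xi>x_h\}\Big)\le1+\epsilon .
\end{equation}
Then fix $\lambda\le\epsilon/(5A)$ so small that
\begin{equation}\label{eq:lambda}
A^{-1}\sum_h\{\Phi(-x_h+8\sigma^2\lambda)-\Phi(-x_h)\}>(1-\epsilon)\,8\sigma^2\lambda .
\end{equation}
Fix also $N\ge A^2/(\epsilon\sigma^2)$. From now on $\alpha$ is sufficiently small. How small never depends on $(T,G,\nu)$.

Let $\nu/\sqrt\kappa$ be detectable, with threshold $c_\alpha$. Until the last step, the symbols $W$ denote the limit variables in~\eqref{eq:regular}. Since $\E[sM_j]=\tau_j$ and $\E[s\zeta_j]=\sqrt\delta$, the dose of $W^\pm_{jl}$ is $\rho\pm\theta$, and that of each pilot is $\rho-\theta$. The variables
\begin{equation}\label{eq:family}
sM_0/\sqrt{\tau_0},\qquad s\zeta_0,\ldots,s\zeta_{m-1},\qquad\text{and the normalized residuals }s(\chi-\E[\chi\mid\text{path}])
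\end{equation}
are orthonormal. Their means are $\sqrt{\tau_0}$, $\sqrt\delta$ and $0$ respectively, and the squares of these means sum to $\tau_m=a^{-2}$. Consequently
\[
W^\pm_{jl}=T\Big((\rho\pm\theta)\nu+\sqrt{r_j}\,H_j\pm\sigma Z_j+\sqrt{1-r_j-\sigma^2}\,G^\pm_{jl}\Big),\qquad r_j=\frac{\rho^2}{\tau_j}=\frac1{a^4v_j}.
\]
For each fixed $j$, the elements $H_j,Z_j,G^\pm_{jl}$ are independent copies of $G$. Since $\sigma^2\le(1-a^{-4})/g$,
\begin{equation}\label{eq:r}
r_j+\sigma^2\le1/v_j .
\end{equation}

\paragraph{Step 4: the mean response.} Write $W^\pm=T((\rho\pm\theta)\nu+G)$, and let $F$ be the distribution function of $W^-$. As $\alpha\to0$ we have $(\rho-\theta)\sqrt\kappa\to a>1$. So $F(c_\alpha)\to0$, by Lemma~\ref{lem:ehrhard}(a) with $z=0$. By part (b), there are $c_h>c_\alpha$ with $F(c_h)=\Phi(x_h)$. Define
\[
f(w)=A^{-1}\sum_h\one\{w>c_h\}\in[0,A],\qquad D_j=\frac1N\sum_l\{f(W^+_{jl})-f(W^-_{jl})\},\qquad\Delta=\E D_j .
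\]
The mean $\Delta$ does not depend on $j$. By~\eqref{eq:param} and the choice of $m$,
\[
\frac{\rho+\theta}{\rho-\theta}-1\ge\frac{2\theta}\rho=2\sigma a^2\sqrt{\frac{g-1}m}\ge\frac{8\sigma^2\lambda}t .
\]
Lemma~\ref{lem:ehrhard}(a) now gives
\begin{equation}\label{eq:rise}
\P(W^+>c_h)\ge\Phi\big(-x_h+8\sigma^2\lambda(1-x_h/t)\big)\ge\P(W^->c_h).
\end{equation}
Together with~\eqref{eq:lambda}, this yields
\begin{equation}\label{eq:Delta}
\Delta\ge(1-\epsilon)\,8\sigma^2\lambda .
\end{equation}
The step function $(f-\E f(W^-))^2$ has jumps of absolute value at most $2$, located at the $c_h$. By~\eqref{eq:rise}, its expectation at $W^+$ exceeds that at $W^-$ by at most $2A\Delta$. With~\eqref{eq:q}, this gives
\begin{equation}\label{eq:var}
\Var f(W^+)+\Var f(W^-)\le2(1+\epsilon)+2A\Delta .
\end{equation}

\paragraph{Step 5: the second moment.} Decompose $D_j$ into three orthogonal terms:
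\[
D_j=\underbrace{\E[D_j\mid H_j]}_{\mathbf I}+\underbrace{\E[D_j\mid H_j,Z_j]-\E[D_j\mid H_j]}_{\mathbf{II}}+\underbrace{D_j-\E[D_j\mid H_j,Z_j]}_{\mathbf{III}} .
\]
Conditional independence gives $\E\,\mathbf{III}^2\le A^2/N$.

For $\mathbf I$, let $p_h(x)=\P(T(x\nu+\sqrt{r_j}H_j+\sqrt{1-r_j}\,G)\le c_h\mid H_j)$, with $G$ independent of $H_j$. By (G2) this is log-concave in $x$. Hence
\[
p_h(\rho-\theta)\ge\min\{p_h(0),p_h(\rho+\theta)\}\ge p_h(\rho+\theta)-\{1-p_h(0)\}.
\]
We have $\mathbf I=A^{-1}\sum_h\{p_h(\rho-\theta)-p_h(\rho+\theta)\}$ and $\E[1-p_h(0)]\le\alpha$. The negative part of $\mathbf I$ therefore has mean at most $A\alpha$. Since $|\mathbf I|\le A$,
\[
\E\,\mathbf I^2\le A\,\E|\mathbf I|\le A\Delta+2A^2\alpha .
\]

For $\mathbf{II}$, apply (G3) to the two functions $x\mapsto f(T((\rho\pm\theta)\nu+x))$. Call their coefficients $w^\pm_k$, and put $w_k=w_k^++w_k^-$. The term $\mathbf{II}$ is a difference of two martingale increments, whose variances are $\sum_kw_k^\pm\{(r_j+\sigma^2)^k-r_j^k\}$. By~\eqref{eq:r},
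\[
\E\,\mathbf{II}^2\le2\sigma^2\sum_{k\ge1}w_k\,k\,v_j^{1-k}.
\]

We now sum over $j$ with weights $v_j^2$. The key inequality is
\begin{equation}\label{eq:key}
k\int_1^gv^{3-k}\,dv\le g^2-1\qquad\text{for all integers }k\ge1\text{ and all }g\in[\sqrt5,5/2].
\end{equation}
For $k=1$ it reduces to $g^2-2g-2\le0$. For $k=2$ it is an equality. For $k=3$ it reduces to $g\ge2$. For $k=4$ the left side is $4\log g<4$. For $k=5$ it is $5(1-1/g)\le3$, and for $k\ge6$ it is at most $k/(k-4)\le3$.

Each function $v^{3-k}$ is monotone, and the grid $v_1,\ldots,v_{m-1}$ omits both endpoints. So~\eqref{eq:key} gives
\[
\sum_{j=1}^{m-1}k\,v_j^{3-k}\le\Lambda:=m(g+1)\qquad\text{for every }k\ge1 .
\]
The case $k=1$ bounds $\sum_jv_j^2$. Using~\eqref{eq:var} and $4\sigma^2\le1$, we obtain
\begin{align*}
\sum_jv_j^2\,\E D_j^2&\le\Lambda\big\{A\Delta+2A^2\alpha+A^2/N+4\sigma^2(1+\epsilon)+4\sigma^2A\Delta\big\}\\
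&\le\Lambda\big\{4\sigma^2(1+2\epsilon)+2A\Delta\big\}.
\end{align*}
Also $\sum_jv_j=(m-1)(g+1)/2\ge(1-\epsilon)\Lambda/2$. Since $A\lambda\le\epsilon/2$, inequality~\eqref{eq:Delta} gives
\begin{align}
\E\sum_j\psi(\lambda v_jD_j)&\ge\Lambda\big\{\lambda\Delta(1-2\epsilon)/2-2\lambda^2\sigma^2(1+2\epsilon)\big\}\notag\\
&\ge\Lambda\lambda^2\sigma^2(2-16\epsilon)=(1-8\epsilon+o(1))\,\frac{g^2-1}4\,L .\label{eq:growth}
\end{align}

\paragraph{Step 6: the pilots.} For a fixed $\omega\in(0,\Phi(x_1))$, choose $c_h'\in(c_\alpha,c_h)$ with $F(c'_h)=\Phi(x_h)-\omega$. Put
\[
\mathcal P=\{c_h'<W^0_h\le c_h\text{ for all }h\},\qquad f^\#(w)=A^{-1}\sum_h\one\{c_h'<w\le c_h\}.
\]
On $\mathcal P$ we have $f\le\hat f\le f+f^\#$. The arguments of $\psi$ lie in $[-1,1]$, where $\psi$ is increasing and $2$-Lipschitz. So on $\mathcal P$,
\[
\ell\ge\ell_0:=\sum_j\Big\{\psi(\lambda v_jD_j)-\frac{2\lambda v_j}N\sum_lf^\#(W^-_{jl})\Big\}.
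\]
The subtracted terms have total mean at most $2\lambda gmA\omega$, and $m=O(L)$. By~\eqref{eq:growth} and the choice of $\epsilon$, we can fix $\omega$ so that $\E\ell_0\ge(1+2\epsilon)L$. On the other hand, $\ell_0\le m/2\le C_2L$ for a constant $C_2$. Hence
\[
\P(\ell_0\ge(1+\epsilon)L)\ge\epsilon/C_2 .
\]

The pilots have the form $W^0_h=T((\rho-\theta)\nu+\varrho Z_*+\sqrt{1-\varrho^2}\,G^0_h)$. Here $Z_*=\G(sM_0/\sqrt{\tau_0})$ and $\varrho=(\rho-\theta)/\sqrt{\tau_0}\le1/a$. The $G_h^0$ are independent of each other and of $(Z_*,\ell_0)$. Fix $p>0$ with $qp^{1-1/a}/\omega\le\epsilon/(2C_2)$. By Lemma~\ref{lem:hit}, outside an event of probability $\epsilon/(2C_2)$, each pilot falls in its window with conditional probability at least $p$. Call the run \emph{successful} if $\mathcal P$ holds and $\ell_0\ge(1+\epsilon)L$. A run is then successful with probability at least
\[
\pi:=p^q\epsilon/(2C_2),
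\]
a positive constant that does not depend on $\alpha$.

\paragraph{Step 7: repetition.} Success is an event of the images under $\G$ of the family~\eqref{eq:family}. After centering, the families of different runs are orthogonal to each other and to the constant $1$. The runs are therefore conditionally IID given $\G(1)$. The vector of means of~\eqref{eq:family} has norm $1/a$. So for any $p'\in(0,1)$, Lemma~\ref{lem:hit} with $Z=\G(1)$ gives
\[
\P(\text{no run is successful})\le(p')^{1-1/a}/\pi+(1-p')^R .
\]
Fix $p'$ and then $R$ to make this at most $\beta$. For small $\alpha$ we have $e^{(1+\epsilon)L}/R\ge1/\alpha$, so one successful run forces rejection.

It remains to return to finite $n$. Given all the other Gaussian elements, $W_h^0$ has no atom above $\inf T$, by Lemma~\ref{lem:ehrhard}(b). So almost surely, no pilot of a successful run ties with any $W^\pm_{jl}$ of that run. On the success event, the limit vector thus lies almost surely in the interior of the rejection region. The portmanteau theorem shows that the power has limit inferior at least $1-\beta$. The number of replicates is $R\{q+2N(m-1)\}=O(L)$. \qed

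\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $x=n^{-1/2}\sum_iX_i\sim\cN(\nu,I_d)$. The residuals $X_i-\bar X$ are independent of $x$, and their law does not depend on $\nu$. We absorb them into the seed $\omega$. For $d>B$, choose orthonormal vectors
\[
\mathbf e_0=x/|x|,\quad\mathbf e_1,\ldots,\mathbf e_B,
\]
measurably in $(x,\omega)$, whose span contains $Y_1,\ldots,Y_B$. We use priors $\nu\sim\cN(0,r^2I_d/d)$. Under such a prior,
\begin{equation}\label{eq:post}
\nu\mid(x,\omega)\sim\cN(wx,wI_d),\qquad w=r^2/(d+r^2).
\end{equation}
The marginal law of $x$ has Kullback--Leibler divergence $O(r^4/d)$ from $\cN(0,I_d)$.

In both cases, $\nu/\sqrt\kappa$ will be detectable with prior probability tending to one as $d\to\infty$. Conditioning the prior on this event changes the average power by $o(1)$. Every approximation error below is uniform in $n$ and in the procedure.

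\subsection*{Case (a)}

Choose $\epsilon\in(0,1/2)$ so small that, with $\gamma=\epsilon^2/8$,
\begin{equation}\label{eq:eps}
\kappa^2(1+\epsilon)^2+2\kappa\epsilon(1+\epsilon)<1+4(1-\epsilon)^2(1-\gamma).
\end{equation}
This is possible because $\kappa^2<5$. Set $u=t/(2-2\epsilon)$ and $\mu=\kappa(1+\epsilon)u$. We introduce an integer $k>B$. With $\alpha$ and $B$ fixed, $o_*(1)$ denotes a term that vanishes when first $d\to\infty$ and then $k\to\infty$.

\paragraph{Step 1: the alternative.} Take $r=d^{1/8}$. Let $A$ be a $k\times d$ matrix with IID $\cN(0,1/d)$ entries, independent of everything else. Define
\begin{gather*}
Q_A(y)=\frac{|Ay|^2-k}{\sqrt{2k}},\qquad\Gamma(y)=|y|^2-(1+1/k)d,\qquad\zeta(y)=\frac{\sqrt\mu\,\langle\nu,y\rangle}{r^2},\\
h(z)=z^2-\big(\sqrt{(1-\epsilon)u}-|z|\big)_+^2,\qquad T(y)=\max\{u,\ \Gamma(y),\ Q_A(y)+h(\zeta(y))\}.
\end{gather*}
The function $h$ equals $z^2$ when $z^2\ge(1-\epsilon)u$, and follows the two tangent lines in between. It is convex, and so is $T$.

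As $d\to\infty$, we have $AA^\top\to I_k$, $A\nu\to0$ and $|\nu|/r\to1$ in probability. For $G\sim\cN(0,I_d)$, it follows that $\zeta(G)\to0$ and $\zeta(\nu/\sqrt\kappa+G)^2\to(1+\epsilon)u$, while $\Gamma\to-\infty$ at both points. Write $\xi_k=(\chi^2_k-k)/\sqrt{2k}$. Then, in probability,
\begin{align*}
\P(T(G)>u\mid\nu,A)&\to\P(\xi_k>(2-\epsilon)u),\\
\P(T(\nu/\sqrt\kappa+G)>u\mid\nu,A)&\to\P(\xi_k>-\epsilon u).
\end{align*}
Since $(2-\epsilon)u>t$, for large $k$ the first limit is below $\alpha$ and the second is above $1/2$. This proves detectability.

\paragraph{Step 2: a bound for one query.} For $k$ large, and then $d$ large, we claim that
\begin{equation}\label{eq:query}
\sup_{y\in\R^d}\P\big(Q_A(y)>z,\ Q_A(y)+u>\Gamma(y)\big)\le e^{-z^2/2},\qquad z\in\{\epsilon u,u\}.
\end{equation}
Indeed, $|Ay|^2$ has the law of $(|y|^2/d)\chi_k^2$. If $|y|^2\le(1+2/k)d$, the first event has probability at most $\bar\Phi(z)+o_*(1)$, and $\bar\Phi(z)\le\frac12e^{-z^2/2}$. Otherwise $\Gamma(y)\ge|y|^2/(k+2)$. The second event then forces $\chi_k^2/\sqrt{2k}+u>d/(k+2)$, which has probability $o_*(1)$.

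\paragraph{Step 3: what the procedure sees under the alternative.} Let $S$ be a symmetric matrix indexed by $0,\ldots,B$. For $y=\sqrt d\sum_ia_i\mathbf e_i$, put
\[
T_S(y)=\max\big\{u,\ \Gamma(y),\ (a^\top Sa-k)/\sqrt{2k}\big\}.
\]
Let $\phi(S)\in\{0,1\}$ be the decision of the procedure when it receives the values $T_S(Y_b)$. This also depends on $(x,\omega)$. The matrix $S_A=d\,(\langle A\mathbf e_i,A\mathbf e_j\rangle)_{ij}$ is standard Wishart with $k$ degrees of freedom, and is independent of $(x,\omega,\nu)$.

Replacing $h(z)$ by $z^2$ changes $T(y)$ only if $\zeta(y)^2<(1-\epsilon)u$ and $Q_A(y)+\zeta(y)^2>\max\{u,\Gamma(y)\}$. The $Y_b$ are independent of $A$. So by~\eqref{eq:query}, the replacement changes some response with probability at most $Be^{-\epsilon^2u^2/2}$. After the replacement, the responses are $T_S(Y_b)$ with
\[
S=S_A+\sqrt{2k}\,\mathbf z\mathbf z^\top,\qquad\mathbf z_i=\sqrt d\,\zeta(\mathbf e_i).
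\]
By~\eqref{eq:post}, $\mathbf z\to(\sqrt\mu,0,\ldots,0)$ in probability as $d\to\infty$. The Wishart law has a density, and translation is continuous in $L^1$. Also $r^4/d\to0$. Let $E$ be the matrix whose only nonzero entry is $E_{00}=1$, and let $\P_0$ denote probability when $x\sim\cN(0,I_d)$. We conclude that
\begin{equation}\label{eq:alt}
\text{average power}\le\P_0\big(\phi(S_A+\mu\sqrt{2k}\,E)=1\big)+Be^{-\epsilon^2u^2/2}+o_*(1).
\end{equation}

\paragraph{Step 4: a null statistic that imitates it.} Let $J=\lfloor e^{u^2/2}/(2B+2)\rfloor$. For small $\alpha$ we have $J\ge e^{u^2/2}/(4B+4)$. Take $\nu=0$, independent copies $A_1,\ldots,A_J$ of $A$, and the convex statistic
\[
T'=\max\{u,\Gamma,Q_{A_1},\ldots,Q_{A_J}\}.
\]
Put $\mathcal R=\{S:\phi(S)=1,\ S_{00}>k+u\sqrt{2k}\}$. Let $\mathcal B_j$ be the event that $S_{A_j}\in\mathcal R$ and that, for every $j'\ne j$,
\[
Q_{A_{j'}}\le\max\{u,\Gamma\}\quad\text{at each of the points }\sqrt d\,\mathbf e_0,Y_1,\ldots,Y_B .
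\]
On $\mathcal B_j$, the responses equal $T_{S_{A_j}}(Y_b)$, so the procedure rejects. Since $\Gamma(\sqrt d\,\mathbf e_0)<0$, on $\mathcal B_j$ the index $j$ is the only one with $Q_{A_j}(\sqrt d\,\mathbf e_0)>u$. The events $\mathcal B_j$ are therefore disjoint. Conditional independence given $(x,\omega)$ and~\eqref{eq:query} give
\[
\P_0(\mathcal B_j)\ge\P_0(S_A\in\mathcal R)\{1-J(B+1)e^{-u^2/2}\}\ge\tfrac12\P_0(S_A\in\mathcal R).
\]
The level constraint for $T'$ now implies
\begin{equation}\label{eq:null}
\P_0(S_A\in\mathcal R)\le2\alpha/J\le8(B+1)\,\alpha\,e^{-u^2/2}.
\end{equation}

\paragraph{Step 5: change of measure.} Let $V$ be the squared distance from $\sqrt dA\mathbf e_0$ to the span of $A\mathbf e_1,\ldots,A\mathbf e_B$. Then $S_A=S'+VE$, where $V\sim\chi^2_{k-B}$ is independent of $(S',x,\omega)$. By Stirling's formula and Scheff\'e's lemma, $(V-k+B)/\sqrt{2k}$ converges to $\cN(0,1)$ in total variation. Adding $\mu\sqrt{2k}\,E$ shifts this variable by $\mu$. The likelihood ratio of $\cN(\mu,1)$ to $\cN(0,1)$ is at most $e^{\mu^2/2+\mu\epsilon u}$, outside a set of $\cN(\mu,1)$-probability $\bar\Phi(\epsilon u)$. Hence
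\[
\P_0(S_A+\mu\sqrt{2k}\,E\in\mathcal R)\le e^{\mu^2/2+\mu\epsilon u}\,\P_0(S_A\in\mathcal R)+\bar\Phi(\epsilon u)+o_*(1).
\]
Since $\mu\ge(1+\epsilon)u$, the shifted matrix violates the condition on $S_{00}$ in $\mathcal R$ with probability at most $\bar\Phi(\epsilon u)+o_*(1)$. With~\eqref{eq:alt} and~\eqref{eq:null}, the average power is at most
\begin{equation}\label{eq:final}
8(B+1)\,\alpha\exp\Big\{\frac{\mu^2+2\mu\epsilon u-u^2}2\Big\}+(B+2)e^{-\epsilon^2u^2/2}+o_*(1).
\end{equation}
Now $B\le e^{\gamma L}$ and $L\sim2(1-\epsilon)^2u^2$. As $\alpha\to0$, the first term vanishes by~\eqref{eq:eps}, and the second vanishes because $\gamma=\epsilon^2/8$. Take $\alpha$ small, then $k$ large, and then $d$ large.

\subsection*{Case (b)}

This case compares a Gaussian shift with an unknown scale, as in the optimality theory of Student-type procedures with few evaluations \citep{helam}. Take $r=2\sqrt\kappa\,t$ and $T(y)=\langle\nu,y\rangle$. As $d\to\infty$, we have $|\nu|/\sqrt\kappa\to2t>t$, which gives detectability.

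Let $D=B+1$. Given $(x,\omega)$, the responses are determined by $\mathbf z=(\sqrt d\,\langle\nu,\mathbf e_i\rangle/r)_{i}\in\R^D$. By~\eqref{eq:post}, up to an error in total variation that vanishes as $d\to\infty$, we may take $x\sim\cN(0,I_d)$ and
\[
\mathbf z\sim\cN((r,0,\ldots,0),I_D),\quad\text{independent of }(x,\omega).
\]

For the null, take data with mean zero and the statistic $\langle\nu',\cdot\rangle$. Here $\nu'\sim\cN(0,\varsigma^2r^2I_d/d)$ is independent of the data, and $\varsigma^2=1+r^2/D$. The corresponding vector $\mathbf z$ is $\cN(0,\varsigma^2I_D)$, independent of $(x,\omega)$.

The likelihood ratio between the two laws of $\mathbf z$ is at most $\varsigma^D\exp\{|\mathbf z|^2/(2\varsigma^2)\}$. Under the alternative, $\E|\mathbf z|^2=D\varsigma^2$. By Markov's inequality, the ratio is at most $(\varsigma e^{2/\beta})^D$ with probability at least $1-\beta/4$. For large $d$, the average power is therefore at most
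\[
\beta/2+\alpha(\varsigma e^{2/\beta})^D .
\]
For small $\alpha$ we have $D\le r^2$, so $\varsigma^2\le2r^2/D\le16\kappa L/B\le16c_0e^{2L/B}$. By the choice of $c_0$, the second term is at most $e^{L/B}2^{-D}\le\sqrt L\,2^{-D}$. This tends to zero as $\alpha\to0$. \qed

\section{Proof of Remark~\ref{rem:convex}}\label{app:remark}

Repeat case (a) with $\epsilon=1/2$, $u=t/(4\kappa)$ and $\gamma=1/(100\kappa^2)$. Let $h(z)=z^2$ if $z^2\ge u/2$, and $h(z)=-t$ otherwise. In Step~1, the null probability now converges to $\P(\xi_k>u+t)$, which is below $\alpha$ for large $k$. Steps~2 to~5 give~\eqref{eq:final} as before. Here $\mu=3t/8$, so the exponent in its first term is at most $t^2/8$. Also $\epsilon^2u^2/2=t^2/(128\kappa^2)$, whereas $\log B\le(1+o(1))\,t^2/(200\kappa^2)$. Both terms vanish as $\alpha\to0$. \qed

\section{Proofs for Section~\ref{sec:app}}

\begin{proof}[Proof of Corollary~\ref{cor:perm}]
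Condition~\eqref{eq:ball} holds because $\sum_bb^2\le B^3$. So exactness follows from Theorem~\ref{thm:exch}. If $P\ne Q$, the function $\rho\mapsto\mathcal D(P_\rho,P_{-\rho})$ is convex, vanishes at $0$, and is positive for $\rho>0$. It is therefore strictly increasing on $[0,\rho_B]$. Hence $\P(W_1<\cdots<W_B)\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Take IID coupled pairs $(X_{ni},Z_i)$, and note that $\E Z=0$. The sum $n^{-1/2}\sum_i\eta_{bi}(X_{ni}-Z_i)$ has mean converging to $\E[e_b]\nu$. Its variance is at most $\E\|X_{n1}-Z\|^2$, which tends to zero. By the central limit theorem in Hilbert space, $(n^{-1/2}\sum_i\eta_{bi}Z_i)_{b\le B}$ converges in law to $(\G(e_b))_{b\le B}$. The continuous mapping theorem gives~\eqref{eq:regular}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noninv}]
For $b\ne b'$ we have $\E[e_be_{b'}]=1/2$. So the limit vector $(T(\G(e_b)))_b$ is exchangeable. Its coordinates are positive almost surely. Given $\G(e_b)$, the variable $T(\G(e_{b'}))$ has no positive atom, by Lemma~\ref{lem:ehrhard}(b). The limit therefore has no ties, and $\Inv$ converges in law to the number of inversions of a uniform permutation.
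\end{proof}

\end{document}
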